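\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{\mathbf{proj}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\renewcommand{\labelenumi}{(\roman{enumi})}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The sharp trade-off between smoothness, error bounds, and evaluation cost of merit functions for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
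\maketitle

\begin{abstract}
An ideal merit function for multiobjective optimization would be smooth, would bound the distance to the solution set, and would be cheap to evaluate. We determine how far these requirements are compatible. Consider $m$ smooth strongly convex objectives on a compact convex set, and merit functions that have smoothness of order $s\in[1,2]$ and grow at least like the $p$th power of the distance to the weak Pareto set. For $p\ge 2s$, we construct such a function that can be evaluated by convex programming. It is defined on the whole space, and for $s>1$ all its stationary points are weakly Pareto optimal, even for nonsmooth convex objectives. For $s\le p<2s$ and more than $m$ variables, the least number of gradient evaluations and projections needed to reach accuracy $\eps$ is $\eps^{-(m-1)(1/p-1/(2s))}$, up to one logarithmic factor. In this range, the evaluation is NP-hard already for two squared distance functions on a polytope. In particular, no tractable multiobjective version of the implicit Lagrangian for general convex constraints has both a Lipschitz gradient and a quadratic error bound with uniform constants.
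\end{abstract}

\section{Introduction}
In multiobjective optimization, several conflicting criteria are to be minimized together. A feasible point is \emph{weakly Pareto optimal} if no other feasible point is strictly better in every criterion. Such points typically form an infinite and non-convex set, even when the data are convex. It is therefore not obvious how to tell whether an approximate solution is close to this set.

The usual tool for this purpose is a \emph{merit function}, that is, a nonnegative function whose zeros are exactly the solutions~\cite{Auslender,Hearn}. Tanabe, Fukuda, and Yamashita~\cite{TFY} collected the properties that one wants from it. We may group them as follows:
\begin{itemize}
\item it is cheap to evaluate;
\item it is continuous, and preferably differentiable;
\item it bounds the distance to the solution set;
\item it has bounded level sets and no stationary points other than solutions.
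\end{itemize}
For scalar problems, these properties are available at once. Fukushima~\cite{Fukushima} found a differentiable merit function for variational inequalities in 1992, and Mangasarian and Solodov~\cite{MS} introduced the implicit Lagrangian in 1993. In 1997, the latter was extended to general convex sets~\cite{Peng,YTF}, where it is known as the D-gap function. For one sufficiently smooth and strongly convex objective, the D-gap function costs one gradient and two projections, has a locally Lipschitz gradient, and is comparable to the squared distance to the solution. The comparison constants do not depend on the shape of the feasible set.

Less is known for several objectives. Merit functions with error bounds were obtained for linear problems in 2009~\cite{LNY}, for vector variational inequalities in 2010~\cite{CD}, and for strongly convex problems in 2017~\cite{DKG}. Han~\cite{Han} recently characterized the error bounds in the linear case. The work closest to ours is~\cite{TFY}. For smooth strongly convex problems, its three merit functions $u_0$, $u_\ell$, and $w_\ell$ are computable by convex programming, are locally Lipschitz, and have quadratic error bounds. However, they are not differentiable in general, and extending the implicit Lagrangian and the squared Fischer--Burmeister function is left there as future work. In 2025, Chen et al.~\cite{Chen} smoothed $u_0$ and $u_\ell$ with a fixed parameter, at the price of describing the weak Pareto set only approximately. To our knowledge, it has not been known whether the listed properties can hold together for constrained problems.

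We answer this question for the problem
\begin{equation}\label{eq:MOP}
\min_{x\in S}\quad F(x)=(F_1(x),\dots,F_m(x))^\T,
\end{equation}
where $S\subseteq\R^n$ is a nonempty closed convex set and each $F_i$ is convex. We describe a merit function by two exponents. The smoothness $s$ ranges from $s=1$ (Lipschitz continuity) to $s=2$ (a Lipschitz gradient), and $p$ is the power of the distance in the error bound. The D-gap function has order $(s,p)=(2,2)$, and the functions of~\cite{TFY} have order $(1,2)$. Our main result is that, for strongly convex problems with $m\ge2$,
\begin{center}
\emph{a merit function of order $(s,p)$ can be cheap to evaluate if and only if $p\ge2s$.}
\end{center}
Table~\ref{tab:main} gives the precise form. Thus neither exponent of the functions in~\cite{TFY} can be improved without losing tractability. On the other hand, all the listed properties hold for an explicit function of order $(2,4)$, and the exponent $4$ is the best possible.

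\begin{table}[htbp]
\centering
\caption{Cost of evaluating the best merit function of order $(s,p)$ with accuracy $\eps$, for $n>m\ge2$ and $\alpha=(m-1)\bigl(\frac1p-\frac1{2s}\bigr)$}
\label{tab:main}
\medskip
\begin{tabular}{@{}lll@{}}
\hline
Order & Gradients and projections & Quadratics on polytopes\\
\hline
$p\ge2s$ & $O(\log^2(1/\eps))$ & polynomial time\\
$s\le p<2s$ & $\Omega(\eps^{-\alpha})$ and $O(\eps^{-\alpha}\log(1/\eps))$ & NP-hard for $m=2$\\
\hline
\end{tabular}
\end{table}

The paper is organized as follows. Section~\ref{sec:pre} fixes the notation and the computational models. Section~\ref{sec:smooth} constructs the smooth merit function and proves its properties. Section~\ref{sec:oracle} gives the lower and upper bounds for $p<2s$, and Section~\ref{sec:NP} proves the NP-hardness.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and basic facts}
We write $\norm{\cdot}$ for the Euclidean norm, $B$ for the closed unit ball, and $\Delta^m$ for the standard simplex in $\R^m$. For a closed convex set $C$, the symbols $\iota_C$, $N_C$, and $\proj_C$ denote the indicator function, the normal cone, and the projection. A function $f$ is \emph{$\mu$-convex} if $f-\frac\mu2\norm{\cdot}^2$ is convex.

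Let $X^*$ be the set of weakly Pareto optimal points of~\eqref{eq:MOP}, and let $d(x)\coloneqq\dist(x,X^*)$. By convexity, $x\in X^*$ if and only if $x$ minimizes $\lambda^\T F$ over $S$ for some $\lambda\in\Delta^m$. Put $\sigma(\lambda)\coloneqq-\inf_{y\in S}\lambda^\T F(y)$. The simplest merit function of~\cite{LNY,TFY} is
\begin{equation}\label{eq:u0}
u_0(x)\coloneqq\sup_{y\in S}\min_{i}\{F_i(x)-F_i(y)\}=\min_{\lambda\in\Delta^m}\{\lambda^\T F(x)+\sigma(\lambda)\},\qquad x\in S,
\end{equation}
where the second equality is the minimax theorem~\cite{Sion}. It is nonnegative and vanishes exactly on $X^*$. If every $F_i$ is $M$-Lipschitz on $S$, then~\eqref{eq:u0} gives $u_0\le Md$. If every $F_i$ is $\mu$-convex with $\mu>0$, it gives $u_0\ge\frac\mu2d^2$, because the minimizer of $\lambda^\T F$ belongs to $X^*$.

\subsection{Orders of merit functions and the cost of evaluation}
Fix $L\ge3$. Let $\mathcal P_{m,n}$ be the class of problems~\eqref{eq:MOP} in which $S\subseteq B$, each $F_i\colon\R^n\to\R$ is differentiable and $1$-convex, and both $F_i$ and $\nabla F_i$ are $L$-Lipschitz on $B$. After scaling, every smooth strongly convex problem on a compact set has this form for some $L$. We call a problem \emph{isotropic} if
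\[
S\subseteq B\quad\text{and}\quad F_i(x)=\tfrac12\norm{x}^2+a_i^\T x\quad\text{with }\norm{a_i}\le2 .
\]
Isotropic problems belong to $\mathcal P_{m,n}$, and our lower bounds use only such problems.

\begin{definition}\label{def:order}
Let $1\le s\le2$, $p\ge s$, and $\Gamma\ge1$. A function $\phi\colon S\to[0,\infty)$ is a \emph{merit function of order $(s,p)$} with constant $\Gamma$ if
\begin{enumerate}
\item $\phi=0$ on $X^*$, and $d(x)^p\le\Gamma\phi(x)$ for all $x\in S$;
\item for each $x\in S$ there is $g\in\R^n$ such that
\[
\abs{\phi(y)-\phi(x)-g^\T(y-x)}\le\Gamma\norm{y-x}^s\quad\text{for all }y\in S .
\]
\end{enumerate}
An \emph{$(s,p)$-family} on $\mathcal P_{m,n}$ assigns such a function to every problem in $\mathcal P_{m,n}$, with a common constant $\Gamma$.
\end{definition}

Condition (ii) holds with $s=1$ for Lipschitz functions, and with $s>1$ for functions whose gradient is H\"older continuous with exponent $s-1$. We impose no formula on $\phi$, and we do not ask that it be defined outside $S$. For example, $u_0$ is a $(1,2)$-family.

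We use two computational models. In the \emph{oracle model}, a call at $y\in\R^n$ returns $F(y)$, all $\nabla F_i(y)$, and $\proj_S(y)$, and other computations are free. An algorithm evaluates a family with accuracy $\eps$ if, for every problem and every $x\in S$, it returns $\phi(x)$ with absolute error at most $\eps$. A randomized algorithm must do so with probability at least $2/3$. We count calls in the worst case as $\eps\searrow0$, and hidden constants may depend on $m,n,L,s,p,\Gamma$. In the \emph{bit model}, the problem and $x$ are given by rational data. There, polynomial time means polynomial in their encoding length and in $\log(1/\eps)$.

We will use the following standard fact.

\begin{lemma}\label{lem:cut}
Let $S\subseteq B$, and let $\Psi$ be convex and $M$-Lipschitz on $B$. Suppose that an oracle call at a point of $B$ yields the value and a subgradient of $\Psi$ there. Then a point $y\in S$ with $\Psi(y)\le\min_S\Psi+\eps$ can be found with $O(\log(2+M/\eps))$ calls.
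\end{lemma}
\begin{proof}
The convex function $\Psi+M\dist(\cdot,S)$ agrees with $\Psi$ on $S$ and is at least $\Psi\circ\proj_S$ on $B$. Minimize it over $B$ by the center of gravity method~\cite[Theorem 2.1]{Bubeck} and project the result onto $S$.
\end{proof}

In the bit model, the ellipsoid method performs the same task in polynomial time when $S$ is a rational polytope and the values and subgradients of $\Psi$ are computable in polynomial time~\cite{GLS}.

\section{A smooth merit function for convex multiobjective optimization}\label{sec:smooth}
In this section, we assume only that $X^*\neq\emptyset$ and that each $F_i$ is convex and Lipschitz on $S$. Dividing $F$ by a constant, we take the Lipschitz constant to be $1$. The objectives need not be differentiable, and $S$ may be unbounded.

For $x\in\R^n$ and $t>0$, define $E=(E_1,\dots,E_m)^\T$ and $H$ by
\begin{align}
E_i(x,t)&\coloneqq\min_{z\in S}\Bigl\{F_i(z)+\frac1{2t}\norm{x-z}^2\Bigr\},\label{eq:E}\\
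H(x,t)&\coloneqq\min_{\lambda\in\Delta^m}\Bigl\{\lambda^\T E(x,t)+\sigma(\lambda)+\frac t2\norm{\lambda}^2\Bigr\}-t.\label{eq:H}
\end{align}
We propose the merit function $v\colon\R^n\to\R$ given by
\begin{equation}\label{eq:v}
v(x)\coloneqq\inf\{t>0\mid H(x,t)\le0\}.
\end{equation}
For fixed $t$, the function $H+t$ is a smoothing of $u_0$ in the manner of~\cite{Nesterov,Chen}. We restore exactness by letting the smoothing parameter equal the smoothed value. This device is borrowed from Lieberman's regularized distance~\cite{Lieberman}.

Let us first compute the derivatives of $H$. The Moreau envelope $E_i$ is jointly convex and continuously differentiable. If $z_i$ is the minimizer in~\eqref{eq:E}, then
\[
\nabla_xE_i=g_i\coloneqq\frac{x-z_i}{t}\in\partial(F_i+\iota_S)(z_i),\qquad\partial_tE_i=-\frac12\norm{g_i}^2 .
\]
Since $X^*\neq\emptyset$, the function $\sigma+\iota_{\Delta^m}$ is closed, proper, and convex. For $e\in\R^m$ and $t>0$, let $\lambda$ be the unique minimizer of $\lambda^\T e+\sigma(\lambda)+\frac t2\norm\lambda^2$ over $\Delta^m$. Then $-e-t\lambda\in\partial(\sigma+\iota_{\Delta^m})(\lambda)$. If $\lambda'$ corresponds to $(e',t')$, monotonicity of the subdifferential yields
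\begin{equation}\label{eq:lambda}
t\norm{\lambda-\lambda'}\le\norm{e-e'}+\abs{t-t'}.
\end{equation}
The minimum value is thus a concave function of $(e,t)$ with the continuous supergradient $(\lambda,\norm\lambda^2/2)$, so it is continuously differentiable. Hence $H$ is continuously differentiable, and with the minimizer $\lambda$ in~\eqref{eq:H} we have
\begin{equation}\label{eq:dH}
\begin{aligned}
\nabla_xH&=G\coloneqq\sum_{i=1}^m\lambda_ig_i,\\
-\partial_tH&=\kappa\coloneqq1-\frac{\norm\lambda^2}2+\frac12\sum_{i=1}^m\lambda_i\norm{g_i}^2\ge\frac{1+\norm G^2}2 .
\end{aligned}
\end{equation}

We now show that $v$ is a merit function on the whole space.

\begin{theorem}\label{thm:merit}
For every $x\in\R^n$, with $u\coloneqq u_0(\proj_S(x))$ and $r\coloneqq\dist(x,S)$, we have
\begin{equation}\label{eq:compare}
\frac{u+r}4\le v(x)\le2u+r.
\end{equation}
Hence $v(x)=0$ if and only if $x\in X^*$. Moreover, $v$ is $1$-Lipschitz. Outside $X^*$ it is continuously differentiable, with $\nabla v(x)=G/\kappa$ evaluated at $t=v(x)$.
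\end{theorem}
\begin{proof}
Let $\bar x=\proj_S(x)$. For $z\in S$, we have
\begin{equation}\label{eq:pyth}
\norm{x-z}^2\ge r^2+\norm{z-\bar x}^2\quad\text{and}\quad F_i(z)\ge F_i(\bar x)-\norm{z-\bar x}.
\end{equation}
These inequalities and the choice $z=\bar x$ in~\eqref{eq:E} give
\[
-\frac t2\le E_i(x,t)-F_i(\bar x)-\frac{r^2}{2t}\le0 .
\]
By~\eqref{eq:u0} and $\norm\lambda\le1$, it follows that
\begin{equation}\label{eq:Hbounds}
u+\frac{r^2}{2t}-\frac{3t}2\le H(x,t)\le u+\frac{r^2}{2t}-\frac t2 .
\end{equation}
If $u=r=0$, then $v(x)=0$. Otherwise, the strictly decreasing function $H(x,\cdot)$ changes sign, and $t=v(x)$ is its unique root. At this root, $t\le2u+r^2/t\le3t$. The first inequality implies $t\le2u+r$, and the second implies $u\le2t$ and $r\le2t$. This proves~\eqref{eq:compare}.

Outside the closed set $X^*$, the implicit function theorem gives $\nabla v=G/\kappa$, whose norm is at most $1$ by~\eqref{eq:dH}. Since $u\le d(\bar x)\le d(x)$ and $r\le d(x)$, we have $v\le3d$. Thus $v$ is also continuous at the points of $X^*$, where it vanishes. Therefore $v$ is $1$-Lipschitz.
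\end{proof}

The next theorem shows that the powers of $v$ are smooth, with constants that do not depend on $n$ or $S$.

\begin{theorem}\label{thm:smooth}
Let $1<s\le2$. Then $v^s$ is differentiable on $\R^n$, and
\[
\norm{\nabla v^s(x)-\nabla v^s(x')}\le Cm\norm{x-x'}^{s-1}\quad\text{for all }x,x'\in\R^n,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Since $v\le d$, the gradient of $v^s$ exists and vanishes on $X^*$. Elsewhere it equals $sv^{s-1}\nabla v$. Put $h=\norm{x-x'}$, $t=v(x)$, and $t'=v(x')$. We may assume that $t\ge t'$, so that $0\le t-t'\le h$. If $t'=0$, then $\norm{\nabla v^s(x)}\le2h^{s-1}$, and we are done. Suppose that $t'>0$, and mark the quantities belonging to $(x',t')$ by a prime.

Comparing $z_i$ with $\bar x$ in~\eqref{eq:E} and using~\eqref{eq:pyth}, we get $\norm{z_i-\bar x}\le2t$. The previous proof showed that $r\le2t$. Hence $\norm{g_i}\le4$, and likewise $\norm{g_i'}\le4$. Monotonicity of $\partial(F_i+\iota_S)$ gives
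\[
0\le(g_i-g_i')^\T(z_i-z_i')=(g_i-g_i')^\T\bigl(x-x'-(t-t')g_i'\bigr)-t\norm{g_i-g_i'}^2,
\]
so $\norm{g_i-g_i'}\le5h/t$. The convexity of $E_i$ and the bounds on its derivatives at the two points yield $\abs{E_i(x,t)-E_i(x',t')}\le12h$. By~\eqref{eq:lambda}, we then have $\norm{\lambda-\lambda'}_1\le13mh/t$.

Inserting these bounds in~\eqref{eq:dH}, we see that $\norm{G-G'}$ and $\abs{\kappa-\kappa'}$ are at most an absolute constant times $mh/t$. Since $\kappa,\kappa'\ge1/2$ and $\norm{\nabla v}\le1$, there is an absolute constant $C_1$ with
\[
\norm{\nabla v(x)-\nabla v(x')}\le C_1m\min\{1,h/t\}\le C_1m(h/t)^{s-1}.
\]
Finally, $t^{s-1}-(t')^{s-1}\le h^{s-1}$, and so
\[
\norm{t^{s-1}\nabla v(x)-(t')^{s-1}\nabla v(x')}\le(C_1m+1)h^{s-1}.\qedhere
\]
\end{proof}

We turn to stationary points, level sets, and error bounds. The corresponding results on stationary points in~\cite{TFY} require strict convexity, which is not needed here.

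\begin{theorem}\label{thm:props}
The following statements hold.
\begin{enumerate}
\item For $1<s\le2$, we have $\nabla v^s(x)=0$ if and only if $x\in X^*$.
\item If every $F_i$ is level-bounded on $S$, then $v$ is level-bounded on $\R^n$.
\item If $u_0\ge cd^2$ on $S$ for some $c>0$, then $d\le4v+2\sqrt{v/c}$ on $\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): We know that the gradient vanishes on $X^*$. Let $x\notin X^*$ and $t=v(x)$, and let $\lambda$ be the minimizer in~\eqref{eq:H}. Since $H(x,t)=0$ and $E(y,t)\le F(y)$ for $y\in S$, we get
\[
\lambda^\T E(x,t)=-\sigma(\lambda)+t\Bigl(1-\frac{\norm\lambda^2}2\Bigr)>\inf_{y\in S}\lambda^\T F(y)\ge\inf_{y\in\R^n}\lambda^\T E(y,t).
\]
Thus $x$ does not minimize the differentiable convex function $\lambda^\T E(\cdot,t)$. Its gradient $G$ at $x$ is therefore nonzero, and so is $\nabla v^s(x)$.

(ii): Fix $y\in S$. Since $u_0\ge\min_i\{F_i-F_i(y)\}$, the function $u_0$ is level-bounded on $S$. The claim follows from~\eqref{eq:compare}.

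(iii): We have $d(x)\le r+d(\proj_S(x))\le r+\sqrt{u/c}$, and we apply~\eqref{eq:compare} again.
\end{proof}

\begin{example}
Let $m=1$, $S=\R$, and $F_1(x)=\abs x$. As shown in~\cite{TFY}, the regularized merit function $u_1$ is stationary at every $x$ with $\abs x\ge1$. Here $H(x,t)=\abs x-t$ for $0<t\le\abs x$, and so $v(x)^2=x^2$.
\end{example}

It remains to evaluate $v$. For a problem in $\mathcal P_{m,n}$, we apply the construction to $F/L$.

\begin{theorem}\label{thm:easy}
Let $1\le s\le2$ and $p\ge2s$. Then $v^s$ is an $(s,p)$-family on $\mathcal P_{m,n}$ with constant $C(L,p)\,m$. It can be evaluated with $O(\log^2(1/\eps))$ oracle calls. For quadratic objectives on a polytope, it can be evaluated in polynomial time.
\end{theorem}
\begin{proof}
Below, $F$ stands for the rescaled objective, whose components are $1/L$-convex. On $S$, we have $d\le2$ and $d^2\le2Lu_0\le8Lv$. Together with Theorems~\ref{thm:merit} and~\ref{thm:smooth}, this proves the first claim.

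Define $\psi_t(w)\coloneqq\min_{\lambda\in\Delta^m}\{\lambda^\T w+\frac t2\norm\lambda^2\}$. This function is concave, nondecreasing, and $1$-Lipschitz in the maximum norm. Its value and gradient are obtained from one projection onto $\Delta^m$. By the minimax theorem,
\[
H(x,t)=\max_{y\in S}\psi_t\bigl(E(x,t)-F(y)\bigr)-t .
\]
Hence we can compute $H(x,t)$ with accuracy $\eps/4$ by solving $m+1$ convex programs over $S$ with accuracy $\eps/8$. For $t\ge\eps/2$, Lemma~\ref{lem:cut} does this with $O(\log(1/\eps))$ calls.

By~\eqref{eq:dH} and~\eqref{eq:Hbounds}, the number $H(x,t)$ has the sign of $v(x)-t$, and $\abs{v(x)-t}\le2\abs{H(x,t)}$. The approximate value therefore either reveals this sign or certifies that $\abs{v(x)-t}\le\eps$. Thus bisection on $[0,2]$ finds $v(x)$ with accuracy $\eps$ in $O(\log(1/\eps))$ steps, and it uses only points $t\ge\eps/2$. This determines $v(x)^s$ with accuracy $4\eps$. In the bit model, we use the ellipsoid method instead of Lemma~\ref{lem:cut}.
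\end{proof}

\section{Oracle complexity of merit functions with stronger error bounds}\label{sec:oracle}
Throughout this section, we assume that $m\ge2$, $1\le s\le2$, and $s\le p<2s$, and we write
\[
\alpha\coloneqq(m-1)\Bigl(\frac1p-\frac1{2s}\Bigr)>0 .
\]

\subsection{A lower bound for all merit functions}
Our lower bounds use smoothness only through the following interpolation property.

\begin{lemma}\label{lem:interp}
Let $\phi$ be as in Definition~\ref{def:order}. Suppose that $x,x^0,\dots,x^K\in S$ satisfy $x=\sum_k\theta_kx^k$, $\sum_k\theta_k=1$, and $\norm{x^k-x}\le h$ for all $k$. Then
\[
\Bigl|\phi(x)-\sum_k\theta_k\phi(x^k)\Bigr|\le\Gamma h^s\sum_k\abs{\theta_k}.
\]
\end{lemma}
\begin{proof}
Expand each $\phi(x^k)$ around $x$ by Definition~\ref{def:order}(ii), multiply by $\theta_k$, and sum. The linear terms cancel.
\end{proof}

We will build a feasible set with a small face that is far from $X^*$. Adding any one of many points near this face creates a Pareto point there, while a projection can detect at most one of these points.

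\begin{theorem}\label{thm:lower}
Let $n\ge m+1$. For every $(s,p)$-family on $\mathcal P_{m,n}$, every deterministic or randomized algorithm that evaluates it with accuracy $\eps$ needs $\Omega(\eps^{-\alpha})$ oracle calls. This holds already for isotropic problems with fixed and known objectives.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the constant of the family. Put $\delta=\eps^{1/s}$ and $A=(51m\Gamma^2\eps)^{1/p}$. Since $p<2s$, for small $\eps$ we have $\delta,A\le1/2$ and $4A^2\le\delta$. Write $x=(\tau,h,\zeta)\in\R^{m-1}\times\R\times\R$; any further coordinates are zero on all feasible sets below. Define
\begin{gather*}
F_i(x)=\tfrac12\norm x^2+h-\tau_i\quad(i<m),\qquad F_m(x)=\tfrac12\norm x^2+h,\\
S_0=\bigl\{x\bigm|0\le\zeta\le A,\ \norm\tau^2/\delta+2A(A-\zeta)\le h\le\delta\bigr\}\subseteq B .
\end{gather*}
If $x\in S_0$ has $\zeta<A$, we can replace $(h,\zeta)$ by $(h-2A(A-\zeta),A)$. The new point is feasible, and every $F_i$ decreases by at least $2A(A-\zeta)-(A^2-\zeta^2)/2>0$. Hence
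\begin{equation}\label{eq:far}
\text{every weakly Pareto optimal point over }S_0\text{ has }\zeta=A .
\end{equation}

Next, let $\tau^1,\dots,\tau^N$ be the points of the lattice $3A\sqrt\delta\,\mathbf Z^{m-1}$ in the cube $[0,\delta/(4m)]^{m-1}$. Then
\[
N\ge\Bigl(\frac{\sqrt\delta}{12mA}\Bigr)^{m-1}=\Omega(\eps^{-\alpha}).
\]
Put $h_j=\norm{\tau^j}^2/\delta\le\delta$, $y^j=(\tau^j,h_j,0)$, and $S_j=\conv(S_0\cup\{y^j\})\subseteq B$. The entries of $(1+2(1+h_j)/\delta)\tau^j$ lie in $[0,1/m]$, so they are the first $m-1$ entries of some $\lambda\in\Delta^m$. For this $\lambda$, the point $y^j$ satisfies the Karush--Kuhn--Tucker conditions for minimizing $\lambda^\T F$ subject to $\norm\tau^2/\delta\le h$, with multiplier $1+h_j$. Since this constraint holds on $S_j$, the point $y^j$ is weakly Pareto optimal over $S_j$.

For $i\ne j$, the midpoint of $y^i$ and $y^j$ satisfies
\[
h-\frac{\norm\tau^2}\delta=\frac{\norm{\tau^i-\tau^j}^2}{4\delta}\ge2A^2,
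\]
so it belongs to $S_0$. Say that a query point $y$ \emph{exposes} $j$ if $(y-\bar y)^\T(y^j-\bar y)>0$, where $\bar y=\proj_{S_0}(y)$. Because the midpoints belong to $S_0$, a query exposes at most one index. If it does not expose $j$, then $\proj_{S_j}(y)=\bar y$.

Let $\phi_j$ be the merit function for the feasible set $S_j$, $j=0,\dots,N$. Consider the following $m+1$ points of $S_0$:
\[
x^0=(0,\delta/2,0),\qquad x^k=(\delta e_k/2,\delta,0)\quad(1\le k<m),\qquad x^m=(0,\delta,0),
\]
where $e_k$ is the $k$th unit vector. Let $W=\{(\tau,h,0)\mid\norm\tau\le\delta,\ 0\le h\le\delta\}$. Every point of $W$ is within $2\delta$ of all $x^k$, and it is an affine combination of them with $\sum_k\abs{\theta_k}\le5m$. Let $I_j$ be the affine function on $W$ that agrees with $\phi_j$ at the points $x^k$. Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:interp}
\abs{\phi_j-I_j}\le20m\Gamma\eps\quad\text{on }S_j\cap W .
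\end{equation}

Now suppose that an algorithm uses at most $T$ calls. Call $j\ge1$ \emph{hidden} if, for each $k$, the run with feasible set $S_0$ and input $x^k$ exposes $j$ with probability less than $1/3$. At most $3(m+1)T$ indices are not hidden. If $j$ is hidden, run the algorithm at $x^k$ for $S_0$ and for $S_j$ with the same random choices. With positive probability, the two runs coincide and both are accurate. Hence $\abs{\phi_j(x^k)-\phi_0(x^k)}\le2\eps$ for all $k$, and $\abs{I_j-I_0}\le10m\eps$ on $W$. Since $\phi_j(y^j)=0$, we obtain $I_0(y^j)\le30m\Gamma\eps$ from~\eqref{eq:interp}.

If two indices $i\neq j$ were hidden, then~\eqref{eq:interp} would give $\phi_0\le50m\Gamma\eps$ at $(y^i+y^j)/2\in S_0\cap W$. However, \eqref{eq:far} and the error bound give $\phi_0\ge A^p/\Gamma=51m\Gamma\eps$ there. Therefore $3(m+1)T\ge N-1$.
\end{proof}

\subsection{A multiscale merit function that attains the lower bound}
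We now show that the exponent $\alpha$ is exact. At each scale, we sample $X^*$ by a Minty-type parametrization~\cite{Minty}, much as in Dudley's approximation of convex bodies~\cite{Dudley}. The value $F(x)$ then tells us which samples matter for $x$.

\begin{theorem}\label{thm:upper}
There is an $(s,p)$-family on $\mathcal P_{m,n}$ that can be evaluated deterministically with $O(\eps^{-\alpha}\log(1/\eps))$ oracle calls.
\end{theorem}
\begin{proof}
Let $V=\{w\in\R^m\mid\sum_iw_i=0\}$ and $\Pi=\proj_V$. Let $\mathcal M$ be the set of pairs $(y,w)\in S\times V$ for which there is $\lambda\in\Delta^m$ with
\begin{equation}\label{eq:M}
y=\argmin_{S}\lambda^\T F\quad\text{and}\quad F(y)-w\in N_{\Delta^m}(\lambda).
\end{equation}
The normal cones of $\Delta^m$ are invariant under translations by $V^\perp$. Hence $y\in X^*$ implies $(y,\Pi F(y))\in\mathcal M$. Conversely, $(y,w)\in\mathcal M$ implies $y\in X^*$.

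\emph{Step 1: sampling.} Let $\delta\in\mathcal D\coloneqq\{1,\frac12,\frac14,\dots\}$, $A=\delta^{s/p}$, and $\eta=A/\sqrt\delta$. Since $s\le p<2s$, we have $A\ge\delta$ and $\eta\le1$. For $\nu\in V$, let $(y_\nu,\lambda_\nu)$ be the unique saddle point of
\begin{equation}\label{eq:saddle}
\min_{y\in S}\max_{\lambda\in\Delta^m}\Bigl\{\lambda^\T(F(y)-\delta\nu)-\frac\delta2\norm\lambda^2\Bigr\}.
\end{equation}
The saddle point conditions are exactly~\eqref{eq:M} with $w=\delta(\nu+\Pi\lambda)$. Let $(y,\lambda)$ and $(y',\lambda')$ correspond to $\nu$ and $\nu'$. Using first the $1$-convexity of the weighted sums and then the monotonicity of $N_{\Delta^m}$, we get
\begin{equation}\label{eq:stable}
\begin{aligned}
\norm{y-y'}^2&\le-(\lambda-\lambda')^\T(F(y)-F(y'))\\
&\le-\delta(\lambda-\lambda')^\T(\nu-\nu')-\delta\norm{\lambda-\lambda'}^2\le\frac\delta4\norm{\nu-\nu'}^2 .
\end{aligned}
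\end{equation}
Let $\Lambda_\delta$ be a fixed cubic lattice of mesh $\eta$ in $V$, and put
\[
\mathcal M_\delta=\{(y/A,w/\delta)\mid(y,w)\in\mathcal M\},\qquad Z_\delta=\{(y_\nu/A,\nu)\mid\nu\in\Lambda_\delta\}.
\]
Every point of $Z_\delta$ is within distance $1$ of $\mathcal M_\delta$, because $\norm{\Pi\lambda_\nu}\le1$. Conversely, if $(y,w)$ and $\lambda$ satisfy~\eqref{eq:M}, then $y=y_\nu$ for $\nu=w/\delta-\Pi\lambda$. Choose $\nu'\in\Lambda_\delta$ with $\norm{\nu-\nu'}\le\eta\sqrt m/2$. By~\eqref{eq:stable}, we have $\norm{y-y_{\nu'}}/A\le\sqrt m/4$. Thus the Hausdorff distance between $\mathcal M_\delta$ and $Z_\delta$ is at most $R\coloneqq1+\sqrt m$.

\emph{Step 2: the merit function.} For $x\in B$, let
\[
\Theta_\delta(x)=(x/A,\Pi F(x)/\delta),\qquad D_\delta(x)=\dist(\Theta_\delta(x),\mathcal M_\delta).
\]
Halving $\delta$ multiplies the two blocks of coordinates by $2^{s/p}\ge\sqrt2$ and by $2$. Therefore
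\begin{equation}\label{eq:D}
D_\delta=0\ \text{on }X^*,\qquad D_\delta\ge d/A,\qquad D_{\delta/2}\ge\sqrt2\,D_\delta .
\end{equation}
Let $\beta_\delta$ be the convolution of
\[
\min\bigl\{1,\max\{0,\dist(\cdot,Z_\delta)-R-2\}\bigr\}
\]
with a fixed smooth probability density supported in the unit ball of $\R^n\times V$. Define
\[
\chi_\delta\coloneqq\beta_\delta\circ\Theta_\delta,\qquad\phi\coloneqq\sum_{\delta\in\mathcal D}\delta^s\chi_\delta .
\]
Then $0\le\chi_\delta\le1$, and Step 1 shows that
\begin{equation}\label{eq:chi}
\chi_\delta(x)=0\ \text{ if }D_\delta(x)\le1,\qquad\chi_\delta(x)=1\ \text{ if }D_\delta(x)\ge2R+4 .
\end{equation}
In particular, $\phi=0$ on $X^*$. If $d(x)>0$, take the largest $\delta\in\mathcal D$ with $\delta^{s/p}\le d(x)/(2R+4)$. Since $d(x)\le2$, we have $\delta<1$. By~\eqref{eq:D}, \eqref{eq:chi}, and the maximality of $\delta$,
\[
\phi(x)\ge\delta^s\ge2^{-s}(2R+4)^{-p}d(x)^p .
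\]

\emph{Step 3: smoothness.} Below, $C$ denotes constants that depend only on $m,n,L,s$. The first and second derivatives of $\beta_\delta$ are bounded by $C$. Since $\delta\le A\le1$, it follows that on $B$ the gradient $\nabla\chi_\delta$ is bounded by $C/\delta$ and is $C/\delta^2$-Lipschitz. For $s>1$, the series of gradients thus converges uniformly. If $1<s<2$ and $h=\norm{x-x'}$, then
\[
\norm{\nabla\phi(x)-\nabla\phi(x')}\le C\sum_{\delta\in\mathcal D}\delta^{s-1}\min\{1,h/\delta\}\le Ch^{s-1}.
\]
For $s\in\{1,2\}$, fix $x\in B$. By~\eqref{eq:D}, at most $1+2\log_2(2R+4)$ scales satisfy $1\le D_\delta(x)\le2R+4$. For every other scale, $\chi_\delta$ is constant near $x$ by~\eqref{eq:chi}. So, near $x$, each finite partial sum of $\phi$ is $C$-Lipschitz if $s=1$, and has a $C$-Lipschitz gradient if $s=2$. Since $B$ is convex, these bounds hold on all of $B$, and they pass to the limit. Hence we have an $(s,p)$-family.

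\emph{Step 4: evaluation.} The terms with $\delta^s<\eps/4$ sum to at most $\eps/2$, and we drop them. For each remaining scale, $\chi_\delta(x)$ depends only on the points of $Z_\delta$ within distance $R+4$ of $\Theta_\delta(x)$. Their indices satisfy
\[
\norm{\nu-\Pi F(x)/\delta}\le R+4 .
\]
There are $O(\eta^{-(m-1)})=O(\delta^{-s\alpha})$ such indices in $\Lambda_\delta$, and we can list them after one call at $x$. Each $y_\nu$ minimizes the $1$-convex and $L$-Lipschitz function given by the inner maximum in~\eqref{eq:saddle}. By Lemma~\ref{lem:cut}, we can find it within distance $\eps A/4$ with $O(\log(1/\eps))$ calls. These errors change each $\chi_\delta(x)$ by at most $\eps/4$, and $\phi(x)$ by at most $\eps/2$. Finally, the sum of $\delta^{-s\alpha}$ over the scales with $\delta^s\ge\eps/4$ is $O(\eps^{-\alpha})$.
\end{proof}

\section{NP-hardness for two objectives}\label{sec:NP}
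Theorem~\ref{thm:lower} leaves open whether an explicit description of $S$ could help. We show that it does not, unless $\mathrm P=\mathrm{NP}$. The closest earlier result is due to Disser and Skutella~\cite{DS}, who proved that it is NP-hard to decide whether the solution path of a parametric linear program uses a given variable. We need a quantitative version for strongly convex objectives. It uses geometrically decreasing weights and iterated tent maps, which are familiar from~\cite{KM,Yarotsky}.

We first show that the values computed by a circuit form a weak Pareto set. For $k=1,\dots,K$, let $\gamma_k$ be a function of $(z_0,\dots,z_{k-1})\in[0,1]^k$ that is $5$-Lipschitz in the maximum norm. We call $\gamma_k$ a \emph{gate}. For $t\in[0,1]$, define
\[
\hat z_0(t)=t,\qquad\hat z_k(t)=\gamma_k(\hat z_0(t),\dots,\hat z_{k-1}(t)),
\]
and assume that all these values lie in $[0,1]$. Put $q(z)\coloneqq\sum_{k=1}^K20^{-k}z_k$.

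\begin{lemma}\label{lem:circuit}
Let $Q\subseteq[0,1]^{K+1}$ contain the curve $\hat z([0,1])$, and suppose that $z_k\ge\gamma_k(z_0,\dots,z_{k-1})$ for all $z\in Q$ and $k\ge1$. Let $r\colon Q\to\R$ be $(20^{-K}/4)$-Lipschitz in the maximum norm. Then the weak Pareto set of the two objectives $q(z)+r(z)\pm z_0$ over $Q$ is exactly this curve.
\end{lemma}
\begin{proof}
Let $z\in Q$ and $e=z-\hat z(z_0)$, so that $e_0=0$. The constraints give $e_k\ge-5\sum_{j<k}\abs{e_j}$, and hence $e_k\ge\abs{e_k}-10\sum_{j<k}\abs{e_j}$. Summing with weights $20^{-k}$, we get
\[
q(z)-q(\hat z(z_0))\ge\Bigl(1-\frac{10}{19}\Bigr)\sum_{k=1}^K20^{-k}\abs{e_k}\ge\frac9{19}\,20^{-K}\norm e_\infty .
\]
Thus, if $e\ne0$, both objectives are strictly smaller at $\hat z(z_0)$ than at $z$.

On the other hand, $\hat z_k$ is $5^k$-Lipschitz, so $(q+r)\circ\hat z$ has a Lipschitz constant of at most $\frac13+\frac14<1$. Along the curve, one objective therefore increases strictly and the other decreases strictly. If some $z\in Q$ were strictly better than a point of the curve in both objectives, then so would be $\hat z(z_0)$, which is impossible.
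\end{proof}

Now consider a 3-SAT formula with variables numbered $0,\dots,N-1$ and clauses numbered $N,\dots,K-1$. Associate $2z_j-1$ with the positive literal of variable $j$, and $1-2z_j$ with its negative literal. Define the gates
\begin{equation}\label{eq:gates}
\begin{aligned}
\gamma_j&=\max\{0,\ 1-3z_{j-1},\ 3z_{j-1}-2\}&&(1\le j<N),\\
\gamma_k&=\max\{0,\ \text{the values of the literals of clause }k\}&&(N\le k<K),\\
\gamma_K&=\max\{0,\ 1-3z_N,\ \dots,\ 1-3z_{K-1}\}.
\end{aligned}
\end{equation}
They take values in $[0,1]$. From now on, let
\[
Q=\{z\in[0,1]^{K+1}\mid z_k\ge\gamma_k\text{ for all }k\ge1\},\qquad Q_0=\{z\in Q\mid z_K=0\}.
\]
These are polytopes with $O(K)$ inequalities, and $Q_0$ contains $[\frac12,\frac23]^K\times\{0\}$.

\begin{lemma}\label{lem:sat}
If the formula is satisfiable, then $\hat z(t)\in Q_0$ for some $t$. Otherwise, $\hat z_K(t)=1$ for all $t$.
\end{lemma}
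\begin{proof}
The first type of gate maps each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. Given a satisfying assignment, we can thus choose $\hat z_{N-1},\dots,\hat z_0=t$ backward so that $\hat z_j\ge\frac23$ for true variables and $\hat z_j\le\frac13$ for false ones. Every clause gate is then at least $\frac13$, and $\hat z_K=0$. If the formula is unsatisfiable, fix $t$ and declare variable $j$ true when $\hat z_j(t)>\frac12$. Some clause $k$ is false. Hence $\hat z_k(t)=0$ and $\hat z_K(t)=1$.
\end{proof}

The next lemma turns a merit function into a satisfiability test.

\begin{lemma}\label{lem:test}
Let $\phi$ be a merit function of order $(s,p)$ with constant $\Gamma$. Let $\Phi\colon Q_0\to S$ be an affine map whose image has diameter at most $h\le1$. Suppose that the image meets $X^*$ if the formula is satisfiable, and that $d\ge A$ on the image otherwise, where
\begin{equation}\label{eq:gap}
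A^p\ge42K\Gamma^2h^s .
\end{equation}
Then satisfiability is decided by $K+1$ evaluations of $\phi$ with accuracy $h^2$ and one linear program over $Q_0$.
\end{lemma}
\begin{proof}
Take the point $(\frac12,\dots,\frac12,0)$ and the $K$ points obtained by raising one of its first $K$ coordinates to $\frac23$. They lie in $Q_0$, and every point of $Q_0$ is an affine combination of them with $\sum_k\abs{\theta_k}\le7K$. Let $I$ be the affine function that interpolates the approximate values of $\phi\circ\Phi$ at these points. By Lemma~\ref{lem:interp},
\[
\abs{I-\phi\circ\Phi}\le7K(\Gamma h^s+h^2)\le14K\Gamma h^s\quad\text{on }Q_0 .
\]
Hence $\min_{Q_0}I\le14K\Gamma h^s$ if the formula is satisfiable. Otherwise, \eqref{eq:gap} gives $\min_{Q_0}I\ge28K\Gamma h^s$.
\end{proof}

We can now prove the hardness result. Its second part allows the constant $\Gamma$ to depend on all the data of the problem.

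\begin{theorem}\label{thm:NP}
Let $1\le s\le2$ and $s\le p<2s$. Consider isotropic problems with $m=2$ and rational data, in either of the following settings.
\begin{enumerate}
\item The set $S$ is given by linear inequalities, and $\log\Gamma$ is bounded by a polynomial in $n$ and the number of inequalities.
\item The set $S$ is given by inequalities $\max\{0,\ell(x)\}^c\le\ell'(x)$ with affine $\ell,\ell'$ and exponents $c\in[1,2]$, and $\log\Gamma$ is bounded by a polynomial in the encoding length of the problem.
\end{enumerate}
If one can assign to each such problem a merit function of order $(s,p)$ with constant $\Gamma$ and evaluate it in polynomial time, then $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Since $S\subseteq B$, decreasing $s$ or increasing $p$ changes $\Gamma$ only by a constant factor. We may therefore assume that $s$ and $p$ are rational. Fix positive integers $a,b$ with $p/s<a/b<2$. Note that $a>b$. Given a 3-SAT formula, we construct a problem to which Lemma~\ref{lem:test} applies, with $\Gamma$ replaced by its known upper bound.

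(i): For an integer $T$, put $\delta=2^{-aT}$, $A=2^{-bT}$, and $D=\operatorname{diag}(\delta,\dots,\delta,A)$. Let
\[
S=DQ,\qquad F_\pm(x)=\tfrac12\norm x^2+\delta\bigl(q(z)\pm z_0\bigr),\quad\text{where }z=D^{-1}x .
\]
Since $\delta\le A$, the linear parts of $F_\pm$ have norm at most $2$. We have $F_\pm/\delta=q+r\pm z_0$ with $r(z)=\norm{Dz}^2/(2\delta)$, and $r$ is $(K+1)A^2/\delta$-Lipschitz on $Q$ in the maximum norm. The dimension and the number of inequalities do not depend on $T$, so $\log\Gamma$ is bounded by a polynomial in $K$. Moreover,
\[
A^2/\delta=2^{-(2b-a)T}\quad\text{and}\quad A^p/\delta^s=2^{(as-bp)T},
\]
where $2b-a>0$ and $as-bp>0$. Hence some $T$ polynomial in $K$ ensures that $(K+1)A\le1$, that Lemma~\ref{lem:circuit} applies, and that~\eqref{eq:gap} holds with $h=K\delta$. The problem is then isotropic, and $X^*=D\hat z([0,1])$. By Lemma~\ref{lem:sat}, the set $X^*$ meets $DQ_0$ if the formula is satisfiable, and lies in the hyperplane $x_K=A$ otherwise. Lemma~\ref{lem:test} with $\Phi=D$ completes the proof.

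(ii): We let the circuit generate the small scales by repeated squaring, so that they do not appear in the data. Use the variables
\[
w=(t,\xi_0,\dots,\xi_T,\rho,y_0,\dots,y_K),
\]
all in $[0,1]$, with input $t$. Let $Q'$ be the convex set defined by the gate constraints
\begin{gather*}
\xi_0\ge2^{-b},\qquad\xi_j\ge\xi_{j-1}^2\quad(1\le j\le T),\qquad\rho\ge\xi_T^{a/b},\\
y_0\ge\max\{0,\rho-t\},\qquad y_k\ge\gamma_k^\rho(y_0,\dots,y_{k-1})\quad(1\le k\le K),
\end{gather*}
together with $y_K\le\rho$. Here $\gamma_k^\rho$ is obtained from~\eqref{eq:gates} by multiplying all constant terms, including those of the literals, by $\rho$. There are $K'=K+T+3$ gates, all $5$-Lipschitz. Let $q'$ be the corresponding weighted sum. On the curve of this circuit, the $\xi_j$ and $\rho$ are constant, and
\[
\xi_T=\hat\xi\coloneqq2^{-b2^T},\qquad\rho=\hat\rho\coloneqq2^{-a2^T},\qquad y=\hat\rho\,\hat z\bigl(\max\{0,1-t/\hat\rho\}\bigr).
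\]
In particular, the curve lies in $Q'$.

On $Q'$, define the convex function
\[
\omega(w)=\max\bigl\{0,\ 2^b\xi_T-\bigl(2^a\rho-(2^a-1)y_K\bigr)^{b/a}\bigr\}.
\]
The base of the power is at least $\rho\ge\xi_T^{a/b}>0$. Hence the partial derivatives of the power are at most $2^a\xi_T^{1-a/b}\le2^a/\xi_T$ in absolute value. Since $0\le\omega\le2^b\xi_T$, the function $\omega^2$ is Lipschitz on $Q'$ with a constant that depends only on $a$ and $b$. Let
\begin{gather*}
S=\{x=\delta(w,\zeta)\mid w\in Q',\ \omega(w)\le\zeta\le2^b+1\},\\
F_\pm(x)=\tfrac12\norm x^2+\delta\bigl(q'(w)\pm t\bigr).
\end{gather*}
The constraint $\omega(w)\le\zeta$ is equivalent to $\zeta\ge0$ and $\max\{0,2^b\xi_T-\zeta\}^{a/b}\le2^a\rho-(2^a-1)y_K$, so $S$ has the required form. Choose $\delta=2^{-c_0K'}$ with a sufficiently large integer $c_0$ depending only on $a$ and $b$. Then $S\subseteq B$, and Lemma~\ref{lem:circuit} applies on $Q'$ with $r=\frac\delta2(\norm w^2+\omega^2)$. Both objectives increase strictly with $\zeta\ge0$. Therefore $X^*$ consists of the points $\delta(w,\omega(w))$ with $w$ on the curve.

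For $z\in Q_0$, let $\Phi(z)=\delta(w,0)$, where the $\xi_j$ and $\rho$ take their values on the curve, $y=\hat\rho z$, and $t=\hat\rho(1-z_0)$. Then $w\in Q'$ and $\omega(w)=0$, so $\Phi(z)\in S$. The image of $\Phi$ has diameter at most $h=(K+1)\delta\hat\rho\le1$. By Lemma~\ref{lem:sat}, it meets $X^*$ if the formula is satisfiable. Otherwise, $y_K=\hat\rho$ and $\omega=(2^b-1)\hat\xi$ on the whole curve, so $d\ge A\coloneqq\delta\hat\xi$ on the image.

As long as $T\le K$, the encoding length of the problem, and hence $\log\Gamma$, is bounded by a fixed polynomial in $K$. On the other hand,
\[
A^p/h^s=(K+1)^{-s}\delta^{p-s}\,2^{(as-bp)2^T}.
\]
Thus, for a sufficiently large constant $C$ and all large $K$, the choice $T=\lceil C\log_2K\rceil$ satisfies both $T\le K$ and~\eqref{eq:gap}. The evaluation points and the accuracy then have polynomially many bits, and Lemma~\ref{lem:test} applies.
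\end{proof}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:NP} remain true if condition (ii) of Definition~\ref{def:order} is replaced by $\phi\le\Gamma d^s$ on $S$. In the first proof, a hidden index would give $\phi_0(x^0)\le4\Gamma\eps+2\eps<A^p/\Gamma$, which contradicts~\eqref{eq:far}. In Lemma~\ref{lem:test}, one evaluation at any point of $\Phi(Q_0)$ separates the two cases. So the two-sided comparison of the D-gap function with $d^2$ has no tractable multiobjective analogue either, even if smoothness is dropped.
\end{remark}

\section{Conclusion}
We determined which combinations of smoothness and error bounds a tractable merit function for constrained multiobjective optimization can have. The boundary is $p=2s$. It contains the Lipschitz merit functions of~\cite{TFY} at one end. At the other end is the new function $v^2$, which gives an unconstrained reformulation with a Lipschitz gradient and no spurious stationary points. Beyond the boundary, we found the oracle complexity up to a logarithmic factor and proved NP-hardness for two objectives.

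Our lower bounds concern general convex feasible sets with $n>m$. They do not exclude better merit functions for special sets, such as boxes or the nonnegative orthant. Identifying those sets, and removing the logarithmic gap between Theorems~\ref{thm:lower} and~\ref{thm:upper}, remain open.

\end{document}
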